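\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\erf}{\operatorname{erf}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Independent Coordinates Can Give the Gaussian Error Curve\\ with the Wrong Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding studies often summarize a neural population by the error rate of a classifier. Zheng and Benjamini derived, under asymptotic normality of the log-likelihoods, a formula that converts the average $k$-class Bayes error into mutual information. They motivate normality by independence of the coordinates, and propose checking that the resulting estimate is constant in $k$.

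We show that both safeguards can hold exactly while the estimate is wrong by an arbitrarily large factor. For every sufficiently small $\iota$ and every dimension, we construct a channel with i.i.d.\ coordinates whose Bayes errors give the estimate $\iota$ for all $k$, but whose information is at least $\sqrt{2\iota/\pi}$. Our construction attains every value of the information that any channel with these errors can have. In high dimensions, its extreme case also has the confusion matrices of the Gaussian model. The proof rests on a new infinite divisibility property of Gaussian minima. For arbitrary $\iota$, we show that agreement at finitely many $k$ leaves the information unbounded. Finally, among channels with at most $b$ nats, the minimax error of recovering the information from the whole error curve is exactly $\frac12\log(1+b)$, with or without i.i.d.\ coordinates.
\end{abstract}

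\section{Introduction}

An experimenter who records a high-dimensional response $Y$ to a stimulus $X$ can rarely estimate their joint density. It is much easier to choose $k$ stimuli and measure how often a classifier confuses them. The error rate depends on $k$, however, so one would like to convert it into the mutual information $I(X;Y)$.

Without assumptions, this conversion gives only inequalities. Fano's inequality bounds the information from below. For a fixed finite set of stimuli, Feder and Merhav [2] give sharp bounds in both directions in terms of the Bayes error. Hled\'ik, Sokolowski and Tka\v{c}ik [3] give the sharp upper bound in terms of the confusion matrix; it is attained by channels with flat posteriors. For randomly drawn stimuli, Zheng [4] gives the best lower bound in terms of one average error rate. The extremal channels in these results have no product structure, so they leave open what happens when many weak, independent measurements are combined.

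Zheng and Benjamini [1] addressed that regime. Let $e_k$ be the Bayes error averaged over $k$ independently drawn stimuli, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Assuming asymptotically normal log-likelihoods, they derive the limit
\begin{equation}\label{pi}
e_k=\pi_k\big(\sqrt{2I(X;Y)}\big),\qquad
\pi_k(\mu)=1-\int\phi(z-\mu)\Phi(z)^{k-1}\,dz,
\end{equation}
and invert it to obtain an estimator $\hat I_{HD}$. They motivate normality by applying the central limit theorem to independent coordinates. They also suggest a diagnostic: recompute $\hat I_{HD}$ on subsets of the classes and look for a trend in $k$.

Independence alone does not force normality, since sums of small independent log-likelihood ratios have other infinitely divisible limits [5]. One would expect such a limit to change the shape of the curve $k\mapsto e_k$, which is what the diagnostic tests. This suggests strengthening [1] by replacing normality with independence together with the diagnostic.

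\subsection{Our contributions}

We show that this strengthening is false and determine the size of the failure. Throughout, $N$ is standard normal, $\bar\Phi=1-\Phi$, and
\[
\iota^+=\E\big[-\log\bar\Phi(N+\sqrt{2\iota})\big]-1 .
\]
We will see that $\iota^+\ge\sqrt{2\iota/\pi}$, so $\iota^+/\iota\to\infty$ as $\iota\to0$. Known inequalities imply that a channel with $e_k=\pi_k(\sqrt{2\iota})$ for all $k$ has information in $[\iota,\iota^+]$.

Our main result, Theorem 1, is that for $\iota$ below an absolute constant, \emph{every} point of this interval is attained by a channel with $d$ i.i.d.\ coordinates, for every $d$. The errors agree with $\pi_k(\sqrt{2\iota})$ exactly. High dimension and weak signal form the setting in which [1] recommends $\hat I_{HD}$. It follows that no estimator based on confusion matrices, or on complete rankings of the classes, is accurate to a constant factor on channels with i.i.d.\ coordinates (Corollary 1).

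Two further results hold at every signal strength. Theorem 2 shows that passing the diagnostic for all $k\le K$ puts no upper bound on the information, however large $K$ is. Theorem 3 identifies the pairs of information values that can share an error curve, and shows that i.i.d.\ coordinates exclude none of them.

Section 2.1 sets up notation, Section 2.2 gives the construction, and Section 2.3 draws the consequence for estimators. Section 3 presents the explicit example behind Theorem 3, and Section 4 discusses limitations. Proofs are in the appendix.

\section{Theory}

\subsection{Setting}

A \emph{channel} is a pair $(X,Y)$ on standard Borel spaces with $I=I(X;Y)<\infty$, measured in nats. It has \emph{$d$ i.i.d.\ coordinates} if $X=(X_1,\dots,X_d)$ and $Y=(Y_1,\dots,Y_d)$, where the pairs $(X_j,Y_j)$ are i.i.d. Each coordinate then carries $I/d$ nats.

We use the sampling scheme of [1]. Exemplars $X^{(1)},\dots,X^{(k)}$ are drawn independently from the law of $X$. A test response is generated from a uniformly chosen exemplar. The Bayes classifier ranks the classes by likelihood, breaking ties uniformly at random, and outputs the first. Its error probability, averaged over the exemplars, is $e_k$. We call $(e_k)_{k\ge2}$ the \emph{error curve}.

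Let $L=dP_{XY}/d(P_X\times P_Y)$. For each $y$, let $Q_y$ be the nonincreasing function on $(0,1)$ such that $Q_y(U)$, for uniform $U$, has the law of $L(X,y)$ under $P_X$. The \emph{profile} of the channel is the probability density $Q(r)=\E\,Q_Y(r)$. Define
\[
I_-=\int_0^1Q\log Q\,dr,\qquad I_+=\int_0^1Q(r)\log\frac1r\,dr-1 .
\]

\textbf{Lemma 1.} \emph{We have $1-e_k=\int_0^1Q(r)(1-r)^{k-1}dr$, so the profile and the error curve determine each other. Moreover,}
\[
I_+-\log(1+I_+)\le I_-\le I\le I_+<\infty .
\]

This lemma assembles known ideas. The moment representation of accuracy is due to Zheng, Achanta and Benjamini [6]; see also [4]. The inequalities are continuous versions of the bounds of Wyner [7] and Alon and Orlitsky [8] relating entropy to expected log-rank. The quantity $I_+$ is the channel simulation divergence of $Q$ from the uniform density, for which Goc and Flamich [9] prove closely related bounds.

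With $\mu=\sqrt{2\iota}$, the curve $\pi_k(\mu)$ has profile
\[
Q^\mu(r)=\exp\big(\mu\bar\Phi^{-1}(r)-\mu^2/2\big),
\]
for which $I_-=\iota$ and $I_+=\iota^+$. As a function of $\mu$, the quantity $\iota^+$ is convex and vanishes at zero. Its slope there is
\[
\int\frac{\phi^2}{\bar\Phi}=\frac12\int\frac{\phi^2}{\Phi\bar\Phi}\ge2\int\phi^2=\frac1{\sqrt\pi}.
\]
Hence $\iota^+\ge\sqrt{2\iota/\pi}$.

\subsection{Non-universality result}

The construction has two parts. We first describe product channels whose profiles can be computed, and then choose their parameters to produce $Q^\mu$.

Call a probability law $\lambda$ on $[-\infty,\infty)$ \emph{admissible} if $\int e^u\,d\lambda=1$ and $\mathcal I(\lambda)=\int ue^u\,d\lambda$ is finite. Admissible laws are closed under convolution, and $\mathcal I$ is nonnegative and additive. Let $q_\lambda$ be the nonincreasing density on $(0,1)$ with $\log q_\lambda(U)\sim\lambda$. We will use two convolution semigroups:
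\[
\gamma_v=N(-v/2,v),\qquad \omega_w=e^{-w}\delta_w+(1-e^{-w})\delta_{-\infty}\qquad(v,w\ge0).
\]
The first has $q_{\gamma_v}=Q^{\sqrt v}$ and $\mathcal I(\gamma_v)=v/2$. For the second, $q_{\omega_w}$ is uniform on $(0,e^{-w})$ and $\mathcal I(\omega_w)=w$.

Given admissible laws $\lambda_s$ indexed by a state $s$, define a \emph{circle channel} with i.i.d.\ coordinates as follows. The input $X_j$ is uniform on $[0,1)$. Independently of it, we draw a state $S_j$ and then noise $\varepsilon_j$ with density $q_{\lambda_{S_j}}$. The response is
\[
Y_j=(S_j,\;X_j+\varepsilon_j\bmod1).
\]
We call $\lambda_{S_j}$ the \emph{coordinate law}. When it equals $\omega_w$, the response reveals an arc of length $e^{-w}$ containing $X_j$.

For a density $q$ on $(0,1)$, put $\varphi_q(s)=(1+s)\int_0^1r^sq(r)\,dr$ for $s\ge0$. This transform determines $q$.

\textbf{Lemma 2.} \emph{Let $\Lambda=\lambda_{S_1}*\dots*\lambda_{S_d}$. The circle channel has profile $Q=\E\,q_\Lambda$ and information $\E\,\mathcal I(\Lambda)$. If $\Lambda=\lambda*\omega_W$ with $\lambda$ nonrandom, then}
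\[
\varphi_Q(s)=\varphi_{q_\lambda}(s)\,\E e^{-sW},\qquad I=\mathcal I(\lambda)+\E W .
\]

To reach $Q^\mu$ from a weaker Gaussian component $\gamma_{\nu^2}$, we therefore need $\varphi_{Q^\mu}/\varphi_{Q^\nu}$ to be the Laplace transform of some $W\ge0$. To split $W$ among $d$ i.i.d.\ coordinates for every $d$, we need it to be infinitely divisible. A change of variables gives
\[
\varphi_{Q^\mu}(s)=e^{-\mu^2/2}Z_\mu(1+s),\qquad
Z_\mu(n)=\int e^{\mu x}\,n\bar\Phi(x)^{n-1}\phi(x)\,dx .
\]
For integer $n$, this is the moment generating function of the minimum of $n$ standard normals. The property we need concerns its dependence on $n$.

\textbf{Proposition 1.} \emph{There is an absolute constant $\mu_0>0$ such that, whenever $0\le\nu\le\mu\le\mu_0$, the function $\varphi_{Q^\mu}/\varphi_{Q^\nu}$ is the Laplace transform of an infinitely divisible law on $[0,\infty)$.}

The proof writes the $\mu$-derivative of the candidate L\'evy density as a contour integral and shows that it is positive. An expansion in $\mu$ handles jumps up to a small multiple of $\mu^{-2}$. For larger jumps we compare, uniformly, with a limiting problem that can be analyzed with Bessel functions. Setting $\iota_0=\mu_0^2/2$, we obtain the main result.

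\textbf{Theorem 1.} \emph{Let $0<\iota\le\iota_0$, $d\ge1$ and $t\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] Some channel has $I=t$ and $e_k=\pi_k(\sqrt{2\iota})$ for every $k\ge2$.
\item[(b)] Some channel with $d$ i.i.d.\ coordinates has these properties.
\item[(c)] $\iota\le t\le\iota^+$.
\end{itemize}}

An experiment can examine only finitely many values of $k$. In that case we need no restriction on $\iota$, and the upper bound disappears.

\textbf{Theorem 2.} \emph{For every $\iota>0$, $K\ge2$ and $b>0$, there is a finite $t\ge b$ with the following property. For every $d$, some channel with $d$ i.i.d.\ coordinates has $I=t$ and $e_k=\pi_k(\sqrt{2\iota})$ for $2\le k\le K$.}

\subsection{Lower bound for discriminative estimators}

In [1], a discriminative estimator is any function of the confusion matrix. We allow the estimator more: it sees the true class and the entire Bayes ranking for each of $n$ test responses. From these it can compute the confusion matrix of every subsampled task.

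We compare two models with $d$ i.i.d.\ coordinates. The \emph{Gaussian model} is the basic example of [1], with $X_j\sim N(0,2\iota/d)$ and $Y_j\mid X_j\sim N(X_j,1)$. Its information increases to $\iota$ as $d\to\infty$. The \emph{arc model} is the channel that we construct for $t=\iota^+$ in Theorem 1. Its coordinate laws are $\omega_{W_j}$, with $\E W_j=\iota^+/d$.

\textbf{Corollary 1.} \emph{Fix $0<\iota\le\iota_0$, $k$ and $n$, and let $d\to\infty$. The conditional law of the ranking, given the exemplars and the true class, converges in probability to the same nonrandom limit in both models. For any positive estimators $\hat I_d$ based on the true classes and rankings,}
\[
\liminf_{d\to\infty}\ \max_{\text{two models}}\ \Pr\left[\max\Big(\frac{\hat I_d}{I},\frac I{\hat I_d}\Big)\ge\Big(\frac2{\pi\iota}\Big)^{1/4}\right]\ge\frac12 .
\]

\section{Example}

We now leave the Gaussian curve and ask how ambiguous an error curve can be. Fix $b>0$, put $a=1/(1+b)$, and choose $\alpha\in[a,1]$. Let $\eta_\tau$ be the law of $\tau\log\alpha+(1-\alpha)G_\tau$, where $G_\tau$ is a gamma variable with shape $\tau$ and scale one. Let $W_1,\dots,W_d$ be i.i.d.\ compound Poisson variables with L\'evy density
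\[
\frac1d\cdot\frac{e^{-ax}-e^{-\alpha x}}{x},\qquad x>0 .
\]
The circle channel with coordinate laws $\eta_{1/d}*\omega_{W_j}$ satisfies
\begin{equation}\label{ex}
1-e_k=\prod_{j=1}^{k-1}\frac j{j+a},\qquad I=b+\log\alpha .
\end{equation}
Varying $\alpha$ leaves every error rate fixed, while the information covers $[b-\log(1+b),\,b]$. This is the widest range that Lemma 1 permits.

\textbf{Theorem 3.} \emph{Let $0\le t\le b$ and $d\ge1$. Two channels with information $t$ and $b$ can have the same error curve if and only if $t\ge b-\log(1+b)$. In that case both can be chosen with $d$ i.i.d.\ coordinates. Consequently,
\[
\inf_F\ \sup_{I\le b}\big|F(e_2,e_3,\dots)-I\big|=\tfrac12\log(1+b),
\]
whether the supremum is over all channels or over those with $d$ i.i.d.\ coordinates.}

\section{Discussion}

Our results concern the assumptions behind \eqref{pi}. The arc model does not satisfy the normality hypotheses of the theorem in [1]. Its coordinates are equally informative on average, but on a given trial most of the information arrives through a few of them, and those few change from trial to trial. Corollary 1 shows that the classifier's decisions do not reveal this in high dimensions. A valid check must use something else. Calibrated posterior probabilities, for instance, would distinguish our two models.

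One use of the diagnostic survives. By Lemma 1, exact agreement with $\pi_k(\sqrt{2\iota})$ for all $k$ proves that $I\ge\iota$, with no assumption on the channel.

We have proved Theorem 1 only for $\iota\le\iota_0$. We have not computed $\iota_0$, and we do not know whether the restriction is necessary. Theorem 2 covers all $\iota$, but it matches only finitely many error rates and relies on rare, very informative responses. Extending Proposition 1 to all $\mu$ would remove the restriction from both Theorem 1 and Corollary 1.

\section*{References}
{\small

[1] Zheng, C. Y. \& Benjamini, Y. (2016). ``Estimating mutual information in high dimensions via classification error.'' arXiv:1606.05229.

[2] Feder, M. \& Merhav, N. (1994). ``Relations between entropy and error probability.'' \emph{IEEE Trans. Inform. Theory}, 40(1).

[3] Hled\'ik, M., Sokolowski, T. R. \& Tka\v{c}ik, G. (2018). ``A tight upper bound on mutual information.'' arXiv:1812.01475.

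[4] Zheng, C. Y. (2017). \emph{Supervised Evaluation of Representations.} PhD thesis, Stanford University.

[5] Janssen, A., Milbrodt, H. \& Strasser, H. (1985). \emph{Infinitely Divisible Statistical Experiments.} Springer.

[6] Zheng, C., Achanta, R. \& Benjamini, Y. (2018). ``Extrapolating expected accuracies for large multi-class problems.'' \emph{J. Mach. Learn. Res.}, 19. arXiv:1712.09713.

[7] Wyner, A. D. (1972). ``An upper bound on the entropy series.'' \emph{Information and Control}, 20.

[8] Alon, N. \& Orlitsky, A. (1994). ``A lower bound on the expected length of one-to-one codes.'' \emph{IEEE Trans. Inform. Theory}, 40(5).

[9] Goc, D. \& Flamich, G. (2024). ``On channel simulation with causal rejection samplers.'' arXiv:2401.16579.

[10] Schilling, R. L., Song, R. \& Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.

[11] Cooke, R. G. (1937). ``A monotonic property of Bessel functions.'' \emph{J. London Math. Soc.}, 12.

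}

\section{Appendix}

\subsection{Profiles and circle channels}

\textbf{Proof of Lemma 1.} Let $Y'\sim P_Y$ be independent of the exemplars. Then
\[
1-e_k=\frac1k\,\E\max_iL(X^{(i)},Y').
\]
Given $Y'=y$, the maximum has the law of $Q_y$ evaluated at the minimum of $k$ uniforms. That minimum has density $k(1-r)^{k-1}$, which gives the formula. A density on $(0,1)$ is determined by its moments.

Next, $I=\E\int Q_Y\log Q_Y$, so $I\ge I_-$ by Jensen's inequality. The inequality $\frac12Q\log(1/r)\le Q\log Q-Q+r^{-1/2}$ then shows that $I_+<\infty$. Put $F_y(r)=\int_0^rQ_y$. Monotonicity gives $rQ_y(r)\le F_y(r)$, so
\[
\int_0^1Q_y\log(rQ_y)\,dr\le\int_0^1F_y'\log F_y\,dr=-1 .
\]
Averaging over $y$ gives $I\le I_+$. Finally, let $a=1/(1+I_+)$. The relative entropy of $Q$ from the density $ar^{a-1}$ is nonnegative, so
\[
I_-\ge\log a+(1-a)(1+I_+)=I_+-\log(1+I_+).\qquad\Box
\]

\textbf{Proof of Lemma 2.} For a response $y=((s_j,z_j))_{j\le d}$, we have $L(x,y)=\prod_jq_{\lambda_{s_j}}(z_j-x_j\bmod1)$. Under $P_X$ the arguments are independent uniforms, so $\log L(X,y)$ has law $\lambda_{s_1}*\dots*\lambda_{s_d}$. Thus $Q_Y=q_\Lambda$, which gives the profile and the information. The last assertion follows from additivity of $\mathcal I$ and the identity $q_{\lambda*\omega_w}(r)=e^wq_\lambda(e^wr)\mathbf 1\{r<e^{-w}\}$. $\Box$

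\subsection{Infinite divisibility}

We use the following facts from [10]. A function on $(0,\infty)$ is \emph{completely monotone} if and only if it is the Laplace transform of a positive measure. Such functions are closed under products and under $f\mapsto-f'$. A \emph{Bernstein function} is a nonnegative function with completely monotone derivative. The reciprocal of a positive Bernstein function is completely monotone. If $\Psi$ is Bernstein and $\Psi(0+)=0$, then $e^{-\Psi}$ is the Laplace transform of an infinitely divisible law on $[0,\infty)$.

Write $H=-\log\bar\Phi$, and let $g:(0,\infty)\to\R$ be its inverse. With $\xi$ a standard exponential variable, $Z_\mu(n)=\E e^{\mu g(\xi/n)}$. Let $\Sigma=\{w\ne0:|\arg w|<3\pi/4\}$, and define
\[
\ell(w)=\begin{cases}(\log(e/w))^{-1/2},&0<w\le1,\\ \sqrt w,&w\ge1.\end{cases}
\]
The function $\ell$ is increasing and $\ell(w)/\sqrt w$ is nonincreasing. Hence $\ell(tw)\le\max(1,\sqrt t)\,\ell(w)$. In this subsection, $c$ and $C$ are positive absolute constants that may change from line to line.

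\textbf{Lemma 3.} \emph{(a) On $\Re x\ge0$, the function $H$ extends analytically as $H(x)=x^2/2+\beta(x)$, where $\Re\beta\ge0$, $|\Im\beta|\le\pi/2$ and $|\beta(x)|\le C\log(2+|x|)$.}

\emph{(b) The function $g$ extends analytically to $\C\setminus(-\infty,0]$. We have $|wg'(w)|\le C\ell(|w|)$ on $\Sigma$, and $wg'(w)\ge c\,\ell(w)$ for $w>0$.}

\textbf{Proof.} (a) The Mills ratio $M(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xs-s^2/2}ds$ is entire. It has positive real part on $\Re x\ge0$. Indeed, $M(x)=\E(x+iN)^{-1}$ for $\Re x>0$, and $\Re M(it)=\sqrt{\pi/2}\,e^{-t^2/2}$. On this half-plane $|M|\le\sqrt{\pi/2}$, and two integrations by parts give $xM(x)=1+O(1/|x|)$. Take $\beta=\Log(\sqrt{2\pi}/M)$, with the principal logarithm.

(b) Since $H'=1/M$ has positive real part, integration along segments shows that $H$ is injective on the closed right half-plane. By (a), $H(x)\to\infty$ as $x\to\infty$ there. As $t$ runs through $\R$,
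\[
e^{-H(it)}=\frac12-\frac i{\sqrt{2\pi}}\int_0^te^{s^2/2}ds
\]
runs through the line $\Re z=1/2$, and $H(0)=\log2$. So $H$ maps the imaginary axis onto the boundary of
\[
\mathcal K=\{-\Log z:\Re z\ge1/2\}.
\]
The image of the open half-plane is connected, and is both open and closed in $\C\setminus\partial\mathcal K$. It contains $(\log2,\infty)$, so it equals $\C\setminus\mathcal K$.

Define $g=H^{-1}$ on the closure of $\C\setminus\mathcal K$. On $\mathcal K\setminus(-\infty,0]$, define
\[
g(w)=-H^{-1}\big(-\Log(1-e^{-w})\big).
\]
This makes sense because $1-e^{-w}$ avoids $(-\infty,0]$ and has real part at most $1/2$, strictly less in the interior of $\mathcal K$. The two definitions agree on $\partial\mathcal K$, since $1-\bar\Phi(it)=\bar\Phi(-it)$. By Morera's theorem they define an analytic extension of $g$. The extension is injective: each piece is injective, with $\Re g>0$ off $\mathcal K$ and $\Re g\le0$ on $\mathcal K$.

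By Koebe's distortion theorem, the values of $|f'|$ on a compact subset of a domain are comparable, uniformly over injective analytic functions $f$ on that domain. Apply this to $f(\zeta)=g(|w|\zeta)$ on the arc $|\zeta|=1$, $|\arg\zeta|\le3\pi/4$. It gives $|g'(w)|\le Cg'(|w|)$ on $\Sigma$.

For real $w=H(x)$, we have $wg'(w)=H(x)M(x)>0$. As $x\to\infty$, this is asymptotic to $x/2\sim\sqrt{w/2}$. As $x\to-\infty$, it is asymptotic to $1/|x|\sim(2\log(1/w))^{-1/2}$. It is therefore comparable to $\ell(w)$ on $(0,\infty)$. $\Box$

We next rescale. For $0<\mu\le1$, put $g_\mu(w)=\mu g(2w/\mu^2)$. Its limit as $\mu\to0$ is $g_0(w)=2\sqrt w$. For $0\le\mu\le1$ and $m\in\Sigma$, define
\[
A_\mu(m)=\E e^{g_\mu(\xi/m)},\qquad B_\mu(m)=\E\big[g_\mu(\xi/m)e^{g_\mu(\xi/m)}\big],\qquad T_\mu=\frac{B_\mu}{A_\mu}.
\]
For fixed $\mu$, Lemma 3 shows that $g_\mu(t/m)$ is $o(|\log t|)$ as $t\to0$ and $O(\sqrt t)$ as $t\to\infty$, locally uniformly in $m$. Hence $A_\mu$ and $B_\mu$ are analytic on $\Sigma$. For $\mu,m>0$,
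\begin{equation}\label{scale}
T_\mu(m)=\mu\,\partial_\mu\log Z_\mu(n)\big|_{n=\mu^2m/2}.
\end{equation}

\textbf{Lemma 4.} \emph{We have $T_0(m)=2/m+1-1/A_0(m)$. For $\Re m\ge0$ and $m\ne0$, we have $|A_0(m)|\ge|m|^{-1/2}|e^{1/m}|$. The function $T_0(m)-\sqrt{\pi/m}$ is completely monotone.}

\textbf{Proof.} Put $y=m^{-1/2}$. Completing the square gives $A_0=\E e^{2y\sqrt\xi}=e^{y^2}\psi(y)$, where
\[
\psi(y)=e^{-y^2}+\sqrt\pi\,y(1+\erf y),\qquad\psi'(y)=\sqrt\pi(1+\erf y),\qquad\psi''(y)=2e^{-y^2}.
\]
Thus $T_0=y\,\partial_y\log A_0=2y^2+y\psi'/\psi=2/m+1-1/A_0$. For $|\arg y|\le\pi/4$,
\[
|1-\erf y|=\Big|\frac2{\sqrt\pi}\int_0^\infty e^{-y^2-2ys-s^2}ds\Big|\le1,
\]
so $\Re\psi'\ge\sqrt\pi$. Therefore $\Re(\psi(y)/y)=\Re(1/y)+\int_0^1\Re\psi'(sy)\,ds\ge1$. This proves the bound on $A_0$.

For the last claim, Taylor's formula gives
\[
\psi=1+\sqrt\pi y+2y^2\int_0^1(1-s)e^{-s^2y^2}ds,\qquad y\psi'=\sqrt\pi y+2y^2\int_0^1e^{-s^2y^2}ds .
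\]
Write $\hat f(m)=\int_0^\infty e^{-mw}f(w)\,dw$ and $u=2\sqrt w$, and let $J_j$ be the Bessel functions of the first kind. The transforms of $2/u$, $J_0(su)$ and $\sin(su)/s$ are $\sqrt\pi y$, $y^2e^{-s^2y^2}$ and $\sqrt\pi y^3e^{-s^2y^2}$, respectively. Consequently
\[
\psi=1+\hat p,\qquad 2y^2\psi+y\psi'-\sqrt\pi y\psi=\hat h,
\]
where, with $S(u)=\int_0^uJ_0$,
\begin{align*}
p(w)&=\frac2u+2\int_0^1(1-s)J_0(su)\,ds=\frac2u\big(1+S(u)-J_1(u)\big),\\
h(w)&=2+2\int_0^wp+2\int_0^1J_0(su)\,ds-\pi-2\int_0^1(1-s)\frac{\sin su}s\,ds .
\end{align*}
Cooke's inequality [11] states that $\int_0^uJ_j\ge0$ for $u\ge0$ and $j>-1$. It gives $S\ge0$ and $S-2J_1=\int_0^uJ_2\ge0$, and hence also $S\ge J_1$. So $p>0$. Using $J_1'=J_0-J_1/u$ and $|J_1|\le1$, we find
\begin{align*}
\frac{dp}{du}&=\frac2{u^2}(2J_1-1-S)<0,\\
\frac{dh}{du}&=2(1+S-J_1)-2\int_0^1sJ_1(su)\,ds-2\int_0^1(1-s)\cos(su)\,ds\ \ge\ 2-1-1=0 .
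\end{align*}
Also $h(0)=4-\pi>0$. It follows that $m\hat h(m)=h(0)+\int e^{-mw}dh(w)$ is completely monotone, and that
\[
m(1+\hat p(m))=m+p(\infty)+\int_0^\infty(1-e^{-mw})\,(-p'(w))\,dw
\]
is a Bernstein function. Their ratio is $T_0-\sqrt\pi y$, which is therefore completely monotone. $\Box$

\textbf{Proof of Proposition 1.} It suffices to show that $-T_\mu'$ is completely monotone for $0<\mu\le\mu_0$. Indeed, $\Psi=-\log(\varphi_{Q^\mu}/\varphi_{Q^\nu})$ has $\Psi(0)=0$ and
\[
\Psi'(s)=\int_\nu^\mu\big(-\partial_n\partial_t\log Z_t\big)(1+s)\,dt,
\]
which is then completely monotone by \eqref{scale}.

\emph{Step 1: large $m$.} For $0<\mu\le1$, let $\ell_\mu(w)=\mu\,\ell(2w/\mu^2)$, so that
\begin{equation}\label{ell}
\ell_\mu(w)\le\max(\mu,\sqrt{2w}).
\end{equation}
The bounds in Lemma 3(b) hold for $g_\mu$ and $\ell_\mu$ with the same constants. For $m\in\Sigma$, put
\[
\epsilon=\ell_\mu(1/|m|),\qquad\Delta=g_\mu(\xi/m)-g_\mu(1/|m|).
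\]
Integrate $g_\mu'$ along the circular arc from $1/|m|$ to $1/m$, and then radially to $\xi/m$. This gives $|\Delta|\le C\epsilon V$, where $V=1+|\log\xi|+\sqrt\xi$. Since $\E[V^2e^{V/2}]<\infty$, for $\epsilon$ below an absolute constant we have
\[
\E e^\Delta=1+O(\epsilon),\qquad\E[\Delta e^\Delta]=\E\Delta+O(\epsilon^2),\qquad\E\Delta=O(\epsilon).
\]
Let $T_\mu^*(m)=\E g_\mu(\xi/m)$. By \eqref{ell}, we can fix an absolute constant $R\ge2$ such that, for all small $\mu>0$ and all $m\in\Sigma$ with $|m|>R/2$,
\begin{equation}\label{large}
A_\mu(m)\ne0,\qquad|T_\mu-T_\mu^*|\le C\ell_\mu(1/|m|)^2,\qquad|T_\mu|+|T_\mu^*|\le C\log(e|m|).
\end{equation}
The last bound uses $0\le g_\mu(1)\le2$ and $0<wg_\mu'(w)\le C$ for $0<w\le1$. We also take $R$ large enough that $|A_0-1|\le1/2$ in this region.

\emph{Step 2: bounded $m$.} Let $H_\mu(u)=\frac12\mu^2H(u/\mu)$ and $H_0(u)=\max(u,0)^2/4$. For $m>0$ we have $\Pr[g_\mu(\xi/m)>u]=e^{-mH_\mu(u)}$, and so
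\[
A_\mu(m)=\int_\R e^{u-mH_\mu(u)}du,\qquad B_\mu(m)=\int_\R(1+u)e^{u-mH_\mu(u)}du .
\]
By analyticity these identities hold for $\Re m>0$. Suppose also that $|m|\le R$.

For $u\le0$, we have $|e^{-mH_\mu(u)}-1|\le\mu^2|m|$. The negative half-line thus contributes $O(\mu^2)$ to both $A_\mu-A_0$ and $B_\mu-B_0$. The positive half-line contributes
\[
\int_0^\infty e^{u-mu^2/4}\big(e^{-m\mu^2\beta(u/\mu)/2}-1\big)\,du
\]
to the first difference, and the same integral with a factor $1+u$ to the second. For $\Re u\ge0$, Lemma 3(a) gives $\Re(m\beta)\ge-\pi R/2$. The factor in parentheses therefore has modulus at most
\[
C\mu^2|m|\log(2+|u|/\mu)\le C\mu|m|(1+|u|)^{1/4}.
\]
Move the path to the segment $u=2\tau/m$, $0\le\tau\le1$, followed by the ray $u=2/m+2sm^{-1/2}$, $s\ge0$. This path lies in $\Re u\ge0$, and the integrand has Gaussian decay in the directions between the old and new rays. On the segment,
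\[
|e^{u-mu^2/4}|=|e^{1/m-(1-\tau)^2/m}|\le|e^{1/m}|.
\]
On the ray this modulus equals $|e^{1/m}|e^{-s^2}$. The segment has length $2/|m|$, and on the ray $1+|u|\le C(1+s)/|m|$ and $|du|\le C\,ds/|m|$. Since $|e^{1/m}|\ge1$, we conclude that
\[
|A_\mu-A_0|\le C\mu|m|^{-1/4}|e^{1/m}|,\qquad|B_\mu-B_0|\le C\mu|m|^{-5/4}|e^{1/m}| .
\]
Lemma 4 now gives $|A_\mu/A_0-1|\le C\mu|m|^{1/4}$ and $|T_0|\le C/|m|$. Write $T_\mu-T_0=[(B_\mu-B_0)-T_0(A_\mu-A_0)]/A_\mu$. For small $\mu$ we obtain
\begin{equation}\label{small}
A_\mu(m)\ne0,\qquad|T_\mu-T_0|\le C\mu|m|^{-3/4}\qquad(\Re m\ge0,\ 0<|m|\le R).
\end{equation}
The imaginary axis is included because the bounds on $A_\mu-A_0$ and $B_\mu-B_0$ extend to it by continuity.

\emph{Step 3: inversion.} Let $\Gamma$ be the upward oriented boundary of
\[
D=\{\Re m>0\}\cup\{|m|>R,\ |\arg m|<2\pi/3\}.
\]
For small $\mu\ge0$, the function $U_\mu=T_\mu-2/m$ is analytic near each point of $\bar D\setminus\{0\}$. By Lemma 4, \eqref{large} and \eqref{small}, it is $O(|m|^{-3/4})$ at zero and $O(\log|m|)$ at infinity in $\bar D$. Define
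\[
\rho_\mu(x)=2+\frac1{2\pi i}\int_\Gamma U_\mu(\zeta)e^{\zeta x}\,d\zeta,\qquad x>0 .
\]
This function is continuous, and is real by conjugate symmetry. For $m>0$, Fubini's theorem and Cauchy's formula give
\begin{equation}\label{inv}
\int_0^\infty xe^{-mx}\rho_\mu(x)\,dx=\frac2{m^2}+\frac1{2\pi i}\int_\Gamma\frac{U_\mu(\zeta)}{(\zeta-m)^2}\,d\zeta=-T_\mu'(m).
\end{equation}
It remains to prove that $\rho_\mu\ge0$.

\emph{Step 4: small $x$.} Let $\mu>0$. For $x\le1/R$, move $\Gamma$ to the boundary $\Gamma_x$ of $\{|m|>1/x,\ |\arg m|<2\pi/3\}$. Hankel's formula gives $(2\pi i)^{-1}\int_{\Gamma_x}2e^{mx}\,dm/m=2$, so
\[
\rho_\mu(x)=\frac1{2\pi i}\int_{\Gamma_x}T_\mu(m)e^{mx}\,dm .
\]
The same integral with $T_\mu^*$ in place of $T_\mu$ equals $g_\mu'(x)$. To see this, move it to the fixed contour $\Gamma_{1/R}$, where it defines a continuous function $\rho^*$ of all $x>0$. As in \eqref{inv}, the Laplace transform of $x\rho^*(x)$ is $-(T_\mu^*)'(m)$ for $m>R$. Direct differentiation gives
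\[
-(T_\mu^*)'(m)=\int_0^\infty xe^{-mx}g_\mu'(x)\,dx,
\]
so $\rho^*=g_\mu'$ by uniqueness of Laplace transforms.

On $\Gamma_x$ we have $\ell_\mu(1/|m|)\le\ell_\mu(x)$, and $\int_{\Gamma_x}|e^{mx}|\,|dm|=C/x$. Lemma 3(b) and \eqref{large} therefore yield
\[
x\rho_\mu(x)\ge c\,\ell_\mu(x)-C\ell_\mu(x)^2 .
\]
By \eqref{ell}, there is an absolute constant $x_0>0$ such that $\rho_\mu>0$ on $(0,x_0]$ for all small $\mu>0$.

\emph{Step 5: the remaining $x$.} By \eqref{inv}, the Laplace transform of $x(\rho_0(x)-x^{-1/2})$ is minus the derivative of $T_0(m)-\sqrt{\pi/m}$. Lemma 4 thus implies $\rho_0(x)\ge x^{-1/2}$. Moreover $\rho_0(x)\to2$ as $x\to\infty$, by the Riemann--Lebesgue lemma on $[-iR,iR]$ and dominated convergence on the rest of $\Gamma$. Hence $\inf_{x\ge x_0}\rho_0(x)>0$.

By \eqref{large}, the functions $T_\mu$ are locally uniformly bounded on $\Sigma\cap\{|m|>R/2\}$. By \eqref{small}, they converge to $T_0$ on $(R/2,R)$ as $\mu\to0$. Vitali's theorem gives convergence throughout that region. Using \eqref{small} on $[-iR,iR]$ and dominated convergence elsewhere, we get
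\[
\sup_{x\ge x_0}|\rho_\mu(x)-\rho_0(x)|\le\frac1{2\pi}\int_\Gamma|T_\mu-T_0|\,e^{x_0\Re m}\,|dm|\longrightarrow0 .
\]
So $\rho_\mu>0$ on $[x_0,\infty)$ as well, for all sufficiently small $\mu$. $\Box$

\subsection{The theorems and the corollary}

\textbf{Proof of Theorem 1.} Clearly (b) implies (a), and Lemma 1 shows that (a) implies (c). To prove that (c) implies (b), put $\mu=\sqrt{2\iota}$, choose $\kappa\in[0,\iota]$, and put $\nu=\sqrt{2\kappa}$. By Proposition 1 there are i.i.d.\ variables $W_1,\dots,W_d\ge0$ whose sum $W$ has Laplace transform $\varphi_{Q^\mu}/\varphi_{Q^\nu}$.

Use the circle channel with coordinate laws $\gamma_{\nu^2/d}*\omega_{W_j}$. By Lemma 2 its profile is $Q^\mu$, so $e_k=\pi_k(\mu)$ for every $k$. For any profile, $-\varphi_Q'(0)=I_+$. Thus $\E W=\iota^+-\kappa^+$, and
\[
I=\kappa+\iota^+-\kappa^+ .
\]
This is continuous in $\kappa$, equals $\iota^+$ at $\kappa=0$, and equals $\iota$ at $\kappa=\iota$. $\Box$

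\textbf{Proof of Theorem 2.} Put $\mu=\sqrt{2\iota}$ and $\gamma=\gamma_{\mu^2}$. For an admissible law $\lambda$ with distribution function $F_\lambda$, let $\mathbf a(\lambda)\in[0,1]^{K-1}$ be the vector of accuracies of the profile $q_\lambda$:
\begin{equation}\label{acc}
\mathbf a_k(\lambda)=\frac1k\int_\R\big(1-F_\lambda(u)^k\big)e^u\,du,\qquad2\le k\le K .
\end{equation}
Let $\dot{\mathbf a}$ be the derivative of $\mathbf a(\gamma_v)$ at $v=\mu^2$. We claim that $\pm\dot{\mathbf a}$ and the vectors $\mathbf a(\gamma*\lambda)-\mathbf a(\gamma)$ generate $\R^{K-1}$ as a convex cone.

If not, there is a vector $c\ne0$ such that $c\cdot\dot{\mathbf a}=0$ and $c\cdot\mathbf a(\gamma*\lambda)\ge c\cdot\mathbf a(\gamma)$ for every admissible $\lambda$. Put
\[
P(s)=\sum_{k=2}^Kc_ks^{k-1},\qquad f(\nu)=\int P(\Phi(z))\phi(z-\nu)\,dz .
\]
Then $f(\nu)=c\cdot\mathbf a(\gamma_{\nu^2})$ for $\nu>0$, and $f'(\mu)=0$. The function $f$ is entire. It is nonconstant because Gaussian convolution is injective on bounded functions. Let $j\ge2$ be the order of its first nonzero derivative at $\mu$.

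Fix a smooth probability density $\chi$ supported in $[-1,1]$, and let $\chi_\epsilon(u)=\epsilon^{-1}\chi(u/\epsilon)$. Define $\lambda_\epsilon$ by
\[
F_{\lambda_\epsilon}(u)=F_{\gamma_{\epsilon^2}}(u)+\sigma\epsilon^{j+1}e^{-u}\chi_\epsilon^{(j)}(u).
\]
The perturbation changes neither the total mass nor the integral of $e^u$. It changes the density by $O(|\sigma|/\epsilon)$ on $[-\epsilon,\epsilon]$, where the density of $\gamma_{\epsilon^2}$ is at least a constant times $1/\epsilon$. So for a small fixed $\sigma$ of either sign, $\lambda_\epsilon$ is admissible for all $\epsilon\le1$.

Let $\tilde\gamma$ be $e^u$ times the density of $\gamma$; this is the $N(\mu^2/2,\mu^2)$ density. Then
\[
F_{\gamma*\lambda_\epsilon}(u)=F_{\gamma_{\mu^2+\epsilon^2}}(u)+\sigma\epsilon^{j+1}e^{-u}(\tilde\gamma^{(j)}*\chi_\epsilon)(u).
\]
As $\epsilon\to0$, both distribution functions converge pointwise to $F_\gamma$, and $\tilde\gamma^{(j)}*\chi_\epsilon\to\tilde\gamma^{(j)}$ in $L^1$. Hence \eqref{acc} gives
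\[
c\cdot\mathbf a(\gamma*\lambda_\epsilon)=f\big(\sqrt{\mu^2+\epsilon^2}\big)-\sigma\epsilon^{j+1}\int P(F_\gamma)\tilde\gamma^{(j)}\,du+o(\epsilon^{j+1}).
\]
Substituting $u=\mu z-\mu^2/2$ shows that the integral equals $(-\mu)^{-j}f^{(j)}(\mu)\ne0$. The first term is $f(\mu)+O(\epsilon^{2j})$, and $2j>j+1$. For one sign of $\sigma$ and small $\epsilon$, the right side is therefore less than $f(\mu)$. This contradiction proves the claim.

Represent each standard basis vector and its negative as an element of the cone, and extend piecewise linearly. This gives admissible laws $\lambda_1,\dots,\lambda_p$ and continuous functions $s(\theta)\in\R$ and $t_l(\theta)\ge0$ such that
\[
\theta=s(\theta)\dot{\mathbf a}+\sum_{l=1}^pt_l(\theta)\big(\mathbf a(\gamma*\lambda_l)-\mathbf a(\gamma)\big)\qquad(\|\theta\|_2\le1).
\]
For small $\delta>0$, let $N_l$ be independent Poisson variables with means $\delta t_l(\theta)$, and put
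\[
\Lambda_\theta=\gamma_{\mu^2+\delta s(\theta)}*\lambda_1^{*N_1}*\dots*\lambda_p^{*N_p}.
\]
Each map $v\mapsto\mathbf a(\gamma_v*\lambda)$ is continuous, since $e^{\sqrt vN-v/2}$ is continuous in $L^1$. Conditioning on whether $\sum_lN_l$ is zero, one or larger gives
\[
\E\,\mathbf a(\Lambda_\theta)=\mathbf a(\gamma)+\delta\theta+o(\delta),
\]
uniformly in $\theta$. Fix $\delta$ so that the remainder has norm at most $\delta/2$.

Let $N_0$ be an independent Poisson variable with mean $\tau=\delta/(2\sqrt K)$, and put $\Lambda_\theta'=\Lambda_\theta*\omega_{bN_0/\tau}$. This changes the expected accuracy vector by at most $\tau\sqrt K=\delta/2$ in norm. The continuous map
\[
\theta\mapsto\theta-\delta^{-1}\big(\E\,\mathbf a(\Lambda_\theta')-\mathbf a(\gamma)\big)
\]
thus sends the unit ball into itself. By Brouwer's theorem it has a fixed point, at which $\E\,\mathbf a(\Lambda_\theta')=\mathbf a(\gamma)$. The number $t=\E\,\mathcal I(\Lambda_\theta')$ is finite and at least $\E[bN_0/\tau]=b$. Given $d$, divide the Gaussian variance and all the Poisson means by $d$ to obtain the coordinate law, and apply Lemma 2. $\Box$

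\textbf{Proof of Corollary 1.} Put $\mu=\sqrt{2\iota}$. Fix a true class $i$ and a ranking that places it in position $r$. Let $p$ be the conditional probability of this ranking given the exemplars.

Consider first the arc model. For a response independent of the exemplars, exchangeability shows that the ranking is uniform and independent of the ordered likelihood ratios. Changing measure by the likelihood ratio of class $i$ gives
\begin{equation}\label{rank}
\E p=\frac1{k!}\,\E\,Q^\mu(U_{(r)}),
\end{equation}
where $U_{(r)}$ is the $r$th smallest of $k$ independent uniforms.

Apart from tie-breaking, the ranking depends only on which exemplars lie in all the reported arcs. Given the exemplars and $W_j$, coordinate $j$ excludes any particular class with probability at most $\min(1,e^{W_j}-1)\le2W_j$. Change the $j$th coordinates of all the exemplars, keeping the states, noise and tie-breaking fixed. The ranking is unaffected unless coordinate $j$ excludes a class before or after the change. So $p$ changes by at most $4k\iota^+/d$. The Efron--Stein inequality gives $\operatorname{Var}p\le8(k\iota^+)^2/d$, and $p$ converges in probability to \eqref{rank}.

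In the Gaussian model, the Gram matrix of the exemplars converges in probability to $\mu^2$ times the identity. The conditional law of the scores $\langle X^{(l)},Y\rangle-\|X^{(l)}\|^2/2$ therefore converges to that of
\[
\big(\mu N_l+\mu^2\mathbf 1\{l=i\}-\mu^2/2\big)_{l\le k},
\]
where now the $N_l$ are independent standard normals. Ties have probability zero in this limit. Changing measure by $e^{\mu N_i-\mu^2/2}$ shows that the limiting probability of the ranking is again \eqref{rank}.

Test responses are independent given the exemplars, and the classes and rankings take finitely many values. Their laws in the two models thus have total variation distance $o(1)$. With $\tau=\sqrt{\iota\,\iota^+}$, it follows that
\[
\Pr_{\text{Gaussian}}[\hat I_d\ge\tau]+\Pr_{\text{arc}}[\hat I_d\le\tau]\ge1-o(1).
\]
In its respective model, each event implies an error by a factor of at least $\sqrt{\iota^+/\iota}\ge(2/(\pi\iota))^{1/4}$. $\Box$

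\textbf{Proof of Theorem 3.} The case $b=0$ is trivial, so let $b>0$. Channels with the same error curve have the same $I_+$. The function $x-\log(1+x)$ is increasing on $[0,\infty)$, so Lemma 1 gives
\[
t\ge I_+-\log(1+I_+)\ge b-\log(1+b).
\]

For the converse we verify \eqref{ex}. The laws $\eta_\tau$ form an admissible convolution semigroup, since $\E e^{(1-\alpha)G_\tau}=\alpha^{-\tau}$. We have
\[
q_{\eta_1}(r)=\alpha r^{\alpha-1},\qquad\varphi_{q_{\eta_1}}(s)=\frac{\alpha(1+s)}{\alpha+s},\qquad\mathcal I(\eta_1)=\log\alpha+\frac1\alpha-1 .
\]
By Frullani's integral, $W=\sum_jW_j$ satisfies
\[
\E e^{-sW}=\frac{a(\alpha+s)}{\alpha(a+s)},\qquad\E W=\frac1a-\frac1\alpha .
\]
Lemma 2 gives $Q(r)=ar^{a-1}$ and $I=b+\log\alpha$, and Lemma 1 gives the error rates in \eqref{ex}. The choices $\alpha=1$ and $\alpha=e^{t-b}$ give the required pair of channels.

Taking $t=b-\log(1+b)$ proves the minimax lower bound in both classes. For the upper bound, the information values in $[0,b]$ compatible with a given curve have diameter at most $\log(1+b)$, by the first part. Let $F$ be the midpoint of their infimum and supremum. $\Box$

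\end{document}
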